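\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bD}{\mathbb{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf A Short Coupling Proof of the ON/OFF Limit Theorem
for Generalized Coverage Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Makatis and Zazanis proved, under six assumptions on the parameters, that
superpositions of independent stationary Markov ON/OFF sources with a common ON
rate converge in Skorokhod space to a generalized coverage process. We give a short
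proof in which all the sources and their limit are built from one Poisson process.
A single first moment inequality then replaces both the convergence of finite
dimensional distributions and the proof of tightness. Only three of the assumptions
are used: the OFF rates vanish uniformly, sources of small intensity are negligible,
and the weighted empirical measures of the intensities converge to a measure $\nu$
with $\int(1\wedge x)\,\nu(dx)<\infty$. In particular the limit may have infinite
mean. We also give a brief proof of the existence theorem for generalized coverage
processes.

\vspace{0.1in}\noindent{\small\textsc{Keywords:} Coverage process, trawl process,
ON/OFF sources, coupling, infinite server queue, pushout.}
\end{abstract}

\section{Introduction}

We give short proofs of the two principal results of Makatis and Zazanis \cite{MZ}.
The first \cite[Theorem 3]{MZ} associates a stationary process, called a generalized
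coverage process, with an infinitely divisible law and a concave distribution function
vanishing at the origin. The second \cite[Theorem 10]{MZ} obtains certain of these
processes as functional limits of superpositions of Markov ON/OFF sources. They appear
below as Theorems \ref{th:exist} and \ref{th:limit}.

Generalized coverage processes are, in law, trawl processes. For these see Wolpert and
Taqqu \cite{WT} and Barndorff-Nielsen \cite{BN}, where a L\'evy basis is evaluated on
translates of a planar set, and see Wolpert \cite{W} and Leonte and Veraart \cite{LV}
for the partition that yields their joint distributions. Our proof of existence is a
condensed form of that idea, which does without the L\'evy basis.

The contribution of this paper lies in the limit theorem, which is the harder result.
The only earlier proof known to us is that of \cite{MZ}. It expands the joint
characteristic function of each source, estimates the remainders, resums the expansion
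by an algebraic identity, and then derives tightness from mixed fourth moments of the
increments. Its authors raise the possibility of removing the moment assumptions that
this requires.

We start instead from the observation that \emph{an $M/M/\infty$ queue in which each
arrival expels the customer it finds is exactly a Markov ON/OFF source}. We divide the
customers of the limit process among the sources and apply this rule to each group.
When the groups are small, expulsions are rare, and the superposition is uniformly
close to its limit. None of the steps listed above is then needed, and neither are the
moment assumptions. The standard facts about Poisson processes that we use are stated
in the Appendix. No result of \cite{MZ} is assumed.

\section{A measure on intervals and an integral identity}

Let $H$ be a concave probability distribution function on $[0,\infty)$ with $H(0)=0$.
Its right derivative $h$ is finite, nonincreasing and right continuous on $(0,\infty)$,
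with $h(\infty)=0$ and $H(t)=\int_0^t h(x)\,dx$. Hence $h(x)=G(x,\infty)$ for a
$\sigma$-finite measure $G$ on $(0,\infty)$. We identify $(s,\ell)\in\bR\times(0,\infty)$
with the interval $J=[s,s+\ell)$ and define the translation invariant measure
\[
m(dJ):=ds\,G(d\ell).
\]
For times $t_1\le\dots\le t_d$ \textbf{we always put $t_0=-\infty$ and
$t_{d+1}=+\infty$}, and for $1\le j\le k\le d$ we set
\begin{equation}\label{ajk}
a_{jk}:=H(t_k-t_{j-1})-H(t_k-t_j)-H(t_{k+1}-t_{j-1})+H(t_{k+1}-t_j).
\end{equation}
Given $\theta_1,\dots,\theta_d\in\bR$, write
$\Theta(J):=\sum_{l=1}^d\theta_l\ind_J(t_l)$.

\begin{proposition}\label{pr:identity}
The numbers $a_{jk}$ are nonnegative and, for every function $f$ with $f(0)=0$,
\begin{equation}\label{identity}
\sum_{1\le j\le k\le d}a_{jk}\,f(\theta_j+\dots+\theta_k)=\int f(\Theta(J))\,m(dJ).
\end{equation}
\end{proposition}

\begin{proof}
The set $\{l:t_l\in J\}$ is either empty or of the form $\{j,\dots,k\}$. It equals
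$\{j,\dots,k\}$ exactly when $t_{j-1}<s\le t_j$ and $t_k<s+\ell\le t_{k+1}$, and the
$m$-measure of these intervals is
\[
\int_{t_{j-1}}^{t_j}\big[h(t_k-s)-h(t_{k+1}-s)\big]\,ds=a_{jk}. \qedhere
\]
\end{proof}

For finite $G$ this is the familiar $M/GI/\infty$ calculation, which also appears in
\cite[Section 4.1]{MZ}. Allowing infinite $G$ makes it available for every $H$.

\section{Existence of generalized coverage processes}

\begin{theorem}\label{th:exist}
Let $e^{\psi}$ be the characteristic function of an infinitely divisible law on $\bR$,
with characteristic exponent $\psi$. Let $H$ be a concave probability distribution
function on $[0,\infty)$ with $H(0)=0$. Then the functions
\begin{equation}\label{fdd}
\phi_d(\theta_1,\dots,\theta_d;t_1,\dots,t_d)
:=\exp\sum_{1\le j\le k\le d}a_{jk}\,\psi(\theta_j+\dots+\theta_k),
\qquad t_1\le\dots\le t_d,
\end{equation}
are the characteristic functions of a consistent family of infinitely divisible laws.
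The corresponding process $\{X(t);t\in\bR\}$ is stationary, with
$\bE e^{i\theta X(t)}=e^{\psi(\theta)}$. If this marginal law has a finite second
moment, then $\mathsf{Cov}(X(t),X(t+v))=-\psi''(0)\,[1-H(|v|)]$.
\end{theorem}

\begin{proof}
Since $a_{jk}\ge0$, there is a random variable with characteristic function
$e^{a_{jk}\psi}$. Placing it in coordinates $j,\dots,k$ and zeros elsewhere gives a
vector whose characteristic function is the $(j,k)$ factor of \eqref{fdd}. The product
$\phi_d$ is therefore a characteristic function. Replacing $\psi$ by $\psi/N$ shows
that it is infinitely divisible.

By \eqref{identity}, $\phi_d=\exp\int\psi(\Theta(J))\,m(dJ)$. This expression is
unchanged if the pairs $(\theta_l,t_l)$ are permuted, if a pair with $\theta_l=0$ is
deleted, or if all the times are translated. Kolmogorov's extension theorem thus gives
a stationary process. For $d=1$ we have $a_{11}=1$, which identifies the marginal law.
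For $d=2$ the covariance is
$-\partial_{\theta_1}\partial_{\theta_2}\log\phi_2|_{\theta=0}=-\psi''(0)\,a_{12}$,
and $a_{12}=1-H(t_2-t_1)$.
\end{proof}

For the rest of the paper we fix $\mu>0$ and a measure $\nu$ on $(0,\infty)$ with
\begin{equation}\label{levy}
\int(1\wedge x)\,\nu(dx)<\infty .
\end{equation}

\begin{definition}\label{def:espc}
The \emph{exponential spectrally positive coverage} (ESPC) process with L\'evy measure
$\nu/\mu$ is the process of Theorem \ref{th:exist} with
\begin{equation}\label{psiH}
\psi(\theta)=\frac1\mu\int(e^{i\theta x}-1)\,\nu(dx),\qquad H(t)=1-e^{-\mu t}.
\end{equation}
Here \eqref{ajk} factorizes, so that
\begin{equation}\label{espc}
\log\phi_d=\sum_{1\le j\le k\le d}\psi(\theta_j+\dots+\theta_k)\,
\big(1-e^{-\mu(t_j-t_{j-1})}\big)\,e^{-\mu(t_k-t_j)}\,
\big(1-e^{-\mu(t_{k+1}-t_k)}\big).
\end{equation}
\end{definition}

The name comes from \cite{MZ}, where it is reserved for the case
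$\int x\,\nu(dx)<\infty$.

\section{An infinite server system and its pushout version}

Let $\Pi$ be a Poisson process on $(0,\infty)\times\bR\times(0,\infty)$ with mean measure
\[
M(du\,ds\,d\ell):=du\,ds\,\mu e^{-\mu\ell}d\ell=\mu^{-1}du\,m(dJ),
\]
where $m$ now corresponds to $H(t)=1-e^{-\mu t}$. We regard a point $(u,s,\ell)$ as a
customer with \emph{label} $u$ who is present during $J=[s,s+\ell)$. For $T>0$, the
customers present at some time in $[0,T]$ are those in $W:=\{-\ell<s\le T\}$.
Integrating over $s$ and $\ell$ gives, for $f\ge0$,
\begin{equation}\label{window}
\int_W f(u)\,dM=c_1\int_0^\infty f(u)\,du,\qquad
\int_W \ell f(u)\,dM=c_2\int_0^\infty f(u)\,du,
\end{equation}
where $c_1:=T+1/\mu$ and $c_2:=T/\mu+2/\mu^2$.

\subsection{The limit process}

As in the series representation of Ferguson and Klass \cite{FK}, we convert labels
into marks by inverting the tail of $\nu$. Put
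$q(u):=\sup\{x>0:\nu[x,\infty)\ge u\}$, with $\sup\emptyset=0$. The tail is left
continuous and vanishes at infinity, so $q$ is finite and
\begin{equation}\label{inverse}
q(u)\ge x\iff u\le\nu[x,\infty),\qquad u,x>0 .
\end{equation}
Consequently $\int_0^\infty f(q(u))\,du=\int f\,d\nu$ whenever $f(0)=0$ and $f$ is
nonnegative or $\nu$-integrable.

\begin{proposition}\label{pr:limit}
The process
\begin{equation}\label{X}
X(t):=\sum_{(u,J)\in\Pi}q(u)\,\ind_J(t),\qquad t\ge0,
\end{equation}
has a.s.\ c\`adl\`ag paths, and its finite dimensional distributions are given by
\eqref{espc}.
\end{proposition}

\begin{proof}
By \eqref{window} and \eqref{levy}, $\int_W(1\wedge q(u))\,dM<\infty$. Campbell's
theorem gives $\sum_{\Pi\cap W}q(u)<\infty$ a.s., so on $[0,T]$ the series \eqref{X}
is a uniformly convergent series of c\`adl\`ag functions. For $t_1\le\dots\le t_d$
in $[0,T]$ the same theorem gives
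\[
\bE e^{i\sum_l\theta_lX(t_l)}=\exp\int\big(e^{iq(u)\Theta(J)}-1\big)\,dM
=\exp\int\psi(\Theta(J))\,m(dJ),
\]
which is $\phi_d$ by \eqref{identity}. Finally, $T$ is arbitrary.
\end{proof}

\subsection{A single ON/OFF source}

An \emph{ON/OFF source} with parameters $(\lambda,\mu,r)$ is a stationary c\`adl\`ag
Markov chain on $\{0,r\}$ that leaves $0$ at rate $\lambda$ and leaves $r$ at rate
$\mu$. These three positive numbers are its OFF rate, ON rate and intensity.

Let $I$ be an interval of labels of length $\lambda$. The customers with labels in $I$
arrive in a Poisson stream of rate $\lambda$ and have independent exponential service
times of rate $\mu$. Let each of them leave, at the latest, when the next one arrives.
That is, shorten $J$ to
\[
J^I:=[\,s,\ (s+\ell)\wedge s'\,),
\]
where $s'$ is the first arrival time after $s$ with a label in $I$. In queueing theory
this is called the pushout policy; see for instance Kesidis, Konstantopoulos and
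Zazanis \cite{KKZ}.

\begin{lemma}\label{le:source}
The process $\xi^I(t):=\sum_{(u,J)\in\Pi,\;u\in I}\ind_{J^I}(t)$ is an ON/OFF source
with parameters $(\lambda,\mu,1)$.
\end{lemma}

\begin{proof}
The process is c\`adl\`ag, and it is stationary because $M$ is invariant under time
shifts. We have $\xi^I(t)=1$ if the last customer to arrive by time $t$ has
$s+\ell>t$, and $\xi^I(t)=0$ otherwise. Thus, for $v>0$, there are two ways to have
$\xi^I(t+v)=1$. Either nobody arrives in $(t,t+v]$ and a customer present at $t$ stays
beyond $t+v$, or the last arrival occurs at $t+v-a$ with $0\le a<v$ and has $\ell>a$.
Let $\mathcal F_t$ be the history of arrivals and departures up to time $t$. By the
lack of memory of the Poisson stream and of the exponential law,
\begin{align*}
\bP\big(\xi^I(t+v)=1\mid\mathcal F_t\big)
&=\xi^I(t)\,e^{-\lambda v}e^{-\mu v}+\int_0^v\lambda e^{-\lambda a}e^{-\mu a}\,da\\
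&=\xi^I(t)\,e^{-(\lambda+\mu)v}
+\frac{\lambda}{\lambda+\mu}\big(1-e^{-(\lambda+\mu)v}\big).
\end{align*}
This is the transition function of the two-state chain with rates $\lambda$ and $\mu$.
\end{proof}

\section{Superpositions of ON/OFF sources and the limit theorem}

Coupling rare events with Poisson variables, one summand at a time, is a classical way
to prove Poisson approximations; see Hodges and Le Cam \cite{HL}. Here we apply this
idea to whole sample paths.

For each $n$ let $\zeta_{n1},\dots,\zeta_{nn}$ be independent ON/OFF sources with
parameters $(\lambda_{nj},\mu,r_{nj})$, and put
\[
X_n(t):=\sum_{j=1}^n\zeta_{nj}(t),\qquad
\nu_n:=\sum_{j=1}^n\lambda_{nj}\delta_{r_{nj}},\qquad
\lambda_n^*:=\max_{1\le j\le n}\lambda_{nj}.
\]
Define $q_n$ from $\nu_n$ as $q$ was defined from $\nu$. We keep the numbering of
\cite{MZ} for the three assumptions that we need.
\begin{itemize}
\item[(A.1)] $\lambda_n^*\to0$.
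\item[(A.2)] $\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}
\int_{(0,\epsilon]}x\,\nu_n(dx)=0$.
\item[(A.4)] $\nu_n[x,\infty)\to\nu[x,\infty)$ for every $x>0$ with $\nu\{x\}=0$.
\end{itemize}

\begin{theorem}\label{th:limit}
Let $\nu$ satisfy \eqref{levy}. The superpositions $X_n$ and a c\`adl\`ag ESPC process
$X$, with law given by \eqref{psiH} and \eqref{espc}, can be constructed on one
probability space so that, for all $n$ and $T$,
\begin{equation}\label{bound}
\bE\Big[1\wedge\sup_{[0,T]}|X_n-X|\Big]\le
c_1\int_0^\infty\big(1\wedge|q_n-q|\big)\,du
+c_2\,\lambda_n^*\int(1\wedge x)\,\nu(dx).
\end{equation}
Under (A.1), (A.2) and (A.4) the right hand side tends to zero. In that case
$X_n\stackrel{d}{\to}X$ in the Skorokhod $J_1$ topology of $\bD[0,T]$, for every $T$,
and of $\bD[0,\infty)$.
\end{theorem}

\begin{proof}
\textbf{Part 1. The coupling.}
Number the sources so that $r_{n1}\ge\dots\ge r_{nn}$. Starting from the origin, cut
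from the label axis consecutive intervals $I_{n1},\dots,I_{nn}$, closed on the right,
of lengths $\lambda_{n1},\dots,\lambda_{nn}$. Then $q_n=r_{nj}$ on $I_{nj}$, and
$q_n=0$ beyond $I_{nn}$. Take $\zeta_{nj}:=r_{nj}\,\xi^{I_{nj}}$. These processes have
the required laws by Lemma \ref{le:source}, and they are independent because they use
disjoint parts of $\Pi$. Writing $J_n:=J^{I_{nj}}$ when $u\in I_{nj}$, and $J_n:=J$
for the remaining labels, we have
\[
X_n(t)=\sum_{(u,J)\in\Pi}q_n(u)\,\ind_{J_n}(t).
\]
Compare this term by term with \eqref{X}. Since $J_n\subset J$,
\begin{equation}\label{pathwise}
\sup_{[0,T]}|X_n-X|\le\sum_{(u,J)\in\Pi\cap W}
\Big(|q_n(u)-q(u)|+q(u)\,\ind(J_n\ne J)\Big).
\end{equation}
A customer at $(u,s,\ell)$ with $u\in I_{nj}$ has $J_n\ne J$ only if another customer
with a label in $I_{nj}$ arrives during $(s,s+\ell)$. The probability that $\Pi$
contains such a customer is at most $\lambda_n^*\ell$. Applying the subadditive function
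$x\mapsto1\wedge x$ to \eqref{pathwise} and using the Mecke formula, we obtain
\[
\bE\Big[1\wedge\sup_{[0,T]}|X_n-X|\Big]\le
\int_W\Big(1\wedge|q_n(u)-q(u)|+\lambda_n^*\ell\,\big(1\wedge q(u)\big)\Big)\,dM .
\]
By \eqref{window} this is \eqref{bound}.

\medskip\noindent\textbf{Part 2. Passage to the limit.}
The last term of \eqref{bound} tends to zero by (A.1). For the other, let $D$ be a
countable dense subset of $(0,\infty)$ containing no atom of $\nu$. Suppose that $u$
is not one of the countably many values $\nu[x,\infty)$, $x\in D$. Then (A.4) and
\eqref{inverse} give $\ind(q_n(u)\ge x)\to\ind(q(u)\ge x)$ for all $x\in D$, and so
$q_n(u)\to q(u)$.

Fix $\epsilon\in D$ and $K>\nu[\epsilon,\infty)$. The integral of $1\wedge|q_n-q|$
over $(0,K]$ tends to zero by bounded convergence. On $(K,\infty)$ we have
$q<\epsilon$ and, for large $n$, $q_n<\epsilon$, again by (A.4) and \eqref{inverse}.
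Bounding $|q_n-q|$ there by $q_n+q$ gives
\[
\limsup_{n\to\infty}\int_0^\infty\big(1\wedge|q_n-q|\big)\,du\le
\limsup_{n\to\infty}\int_{(0,\epsilon]}x\,\nu_n(dx)+\int_{(0,\epsilon]}x\,\nu(dx).
\]
As $\epsilon\downarrow0$ the right hand side vanishes, by (A.2) and \eqref{levy}.

Thus $X_n\to X$ in probability, uniformly on bounded intervals. The $J_1$ topology is
weaker than that of locally uniform convergence, so convergence in distribution follows.
\end{proof}

\begin{remark}
Theorem 10 of \cite{MZ} asserts the same convergence in distribution under three
further assumptions. These are that $\int x^p\,\nu_n(dx)$ is uniformly bounded for
$p\in[1,4]$ (A.3), that $\nu$ has finite first and second moments (A.5), and that
$\int_{[x,\infty)}y\,\nu_n(dy)\to\int_{[x,\infty)}y\,\nu(dy)$ when $\nu\{x\}=0$ (A.6).
It is therefore contained in Theorem \ref{th:limit}.
\end{remark}

\begin{remark}
If $\int x\,\nu(dx)<\infty$, we may take expectations in \eqref{pathwise} without
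truncating. This gives
\begin{equation}\label{L1}
\bE\sup_{[0,T]}|X_n-X|\le c_1\int_0^\infty|q_n-q|\,du
+c_2\,\lambda_n^*\int x\,\nu(dx).
\end{equation}
\end{remark}

\section{Examples}

The first example gives a rate of convergence, and the second a limit excluded by the
moment assumptions. In both, $\lambda_{nj}=\lambda_n^*$ and $r_{nj}=q(j\lambda_n^*)$,
so that $q_n\le q$.

\begin{example}
Consider the array in the Appendix of \cite{MZ}, namely $\lambda_{nj}=n^{-\alpha}$ and
$r_{nj}=b^{jn^{-\alpha}}$ with $\alpha,b\in(0,1)$. Here $\nu(dx)=dx/(x\log(1/b))$ on
$(0,1]$ and $q(u)=b^u$. The oscillations of $q$ over the intervals $I_{nj}$ add up to
at most one, whence
\[
\int_0^\infty|q_n-q|\,du\le n^{-\alpha}+\frac{b^{\,n^{1-\alpha}}}{\log(1/b)} .
\]
By \eqref{L1}, the coupling satisfies $\bE\sup_{[0,T]}|X_n-X|=O(n^{-\alpha})$.
\end{example}

\begin{example}
Let $\nu[x,\infty)=x^{-\beta}$ with $\beta\in(0,1)$, so that $q(u)=u^{-1/\beta}$. Take
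$\lambda_{nj}=n^{-1/2}$ and $r_{nj}=(j/\sqrt n)^{-1/\beta}$. Then $q_n\to q$ pointwise
and $1\wedge|q_n-q|\le1\wedge q$, so the right hand side of \eqref{bound} tends to
zero by dominated convergence. The superpositions converge to an ESPC process with
positive $\beta$-stable marginals, which have infinite mean.
\end{example}

\appendix
\section{Appendix: standard facts on Poisson processes}

Let $\Pi$ be a Poisson process with a $\sigma$-finite, nonatomic mean measure $M$ on a
Borel subset of Euclidean space. Besides the elementary restriction, mapping and marking
properties \cite[Chapters 2 and 5]{K}, we have used two formulas.

\medskip\noindent\emph{Campbell's theorem} \cite[Section 3.2]{K}. If $f$ is real and
measurable with $\int(1\wedge|f|)\,dM<\infty$, then $\sum_{p\in\Pi}|f(p)|<\infty$
a.s.\ and
\[
\bE\exp\Big(i\sum_{p\in\Pi}f(p)\Big)=\exp\int(e^{if}-1)\,dM .
\]

\noindent\emph{The Mecke formula} \cite[Chapter 4]{LP}. If $g\ge0$ is measurable, then
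\[
\bE\sum_{p\in\Pi}g\big(p,\Pi\setminus\{p\}\big)=\int\bE\,g(p,\Pi)\,M(dp).
\]

\end{document}
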